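# Weighted centers for all positive definite weights in monotone semidefinite complementarity problems, with sharp conditions for uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monteiro and Zanjácomo (2000) established the existence and uniqueness of weighted centers for nonlinear monotone semidefinite complementarity problems and a general class of central-path maps. For their five square-root, Cholesky and Nesterov–Todd maps, the weight must lie in a narrow cone around the identity. We keep their monotonicity, injectivity and boundedness assumptions on the problem and strengthen their main theorem by separating existence from uniqueness. For all five maps, centers exist for every positive definite weight. We also characterize the weights whose center is unique in every such problem. These include all weights of condition number at most 9 for three of the maps, and at most 3 for the other two. Both constants are best possible for every matrix order $n\ge3$, already for linear semidefinite programs.

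## 1. Introduction

Write $\mathcal S^n$ for the real symmetric matrices of order $n$, and $\mathcal S^n_+$, $\mathcal S^n_{++}$ for the positive semidefinite and positive definite ones. Put
$$\mathcal P=\mathcal S^n_{++}\times\mathcal S^n_{++},\qquad \mathcal C=\{(X,Y)\in\mathcal S^n_+\times\mathcal S^n_+:XY=0\}.$$
A continuous map $F:\mathcal S^n_+\times\mathcal S^n_+\times\mathbb R^m\to\mathcal S^n\times\mathbb R^m$ defines the complementarity problem
$$F(X,Y,z)=0,\qquad (X,Y)\in\mathcal C.\tag{1}$$
By a *central-path map* we mean a continuous map $\Phi:\mathcal D\to\mathcal S^n$ with $\mathcal C\cup\mathcal P\subseteq\mathcal D\subseteq\mathcal S^n_+\times\mathcal S^n_+$ and $\Phi^{-1}(0)=\mathcal C$. We study the system
$$H(X,Y,z):=\big(\Phi(X,Y),F(X,Y,z)\big)=(W,b),\tag{2}$$
where $b\in\mathcal F_{++}:=F(\mathcal P\times\mathbb R^m)$. Its solutions are the *centers* with *weight* $W$. Weighted paths arise from the right-hand sides $(tW,0)$ with $t\downarrow0$.

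For $\Phi_1(X,Y)=(XY+YX)/2$ and $F$ satisfying Assumption 1 below, Monteiro and Pang (1998) showed that (2) has exactly one solution for each $W\succ0$. Monteiro and Zanjácomo (2000), cited below as MZ, treated a general differentiable $\Phi$. They work with an open connected set $\mathcal V$ of weights and impose a nondegeneracy condition on $\Phi'$ at every point of $\Phi^{-1}(\mathcal V)$. Their main theorem gives properness of $H$ and solvability of (2) over $\operatorname{cl}\mathcal V\times\mathcal F_{++}$, and a homeomorphism over $\mathcal V\times\mathcal F_{++}$. For their five further maps $\Phi_2,\dots,\Phi_6$, recalled in §2.2, the set $\mathcal V$ consists of the matrices at distance less than $r\nu$ from some $\nu I$. The radius $r$ is listed below; the norm is the spectral or the Frobenius norm, depending on the map.

Our aim is to find out how much of this restriction is necessary. With the same assumption on $F$, we show that existence over all of $\mathcal V$ needs a uniqueness property near only one weight, and no differentiability. We then identify the largest subset of $\mathcal V$ over which $H$ is a homeomorphism for every admissible $F$. For the five maps the outcome is as follows, where $\kappa(W)=\lambda_{\max}(W)/\lambda_{\min}(W)$.

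| Map | Radius $r$ in MZ | Existence proved here | Uniqueness proved here for |
|---|---|---|---|
| $\Phi_2$ | $1/\sqrt2$ | all $W\succeq0$ | $\kappa(W)\le9$ |
| $\Phi_3$ | $1/(3\sqrt2)$, Frobenius | all $W\succeq0$ | $\kappa(W)\le3$ |
| $\Phi_4$ | $1/\sqrt2$ | all $W\succ0$ | $\kappa(W)\le9$ |
| $\Phi_5$ | $1/(3\sqrt2)$, Frobenius | all $W\succ0$ | $\kappa(W)\le3$ |
| $\Phi_6$ | $1/2$ | all $W\succ0$ | $\kappa(W)\le9$ |

The bounds 9 and 3 correspond to the radii $4/5$ and $1/2$ in the spectral norm. Neither can be increased when $n\ge3$. For $\Phi_2,\Phi_4,\Phi_5,\Phi_6$ we describe the whole uniqueness set by explicit inequalities. For $\Phi_3$ we obtain the sharp constant, but no such description.

Sturm and Zhang (2000) proved that a strictly feasible primal-dual pair of linear semidefinite programs has centers with any prescribed positive spectrum of $XY$. Chua (2006) obtained unique centers for such programs from $\Phi_4$ with diagonal weights, and covered all strictly feasible pairs by varying the orthonormal basis. Our theorem carries his construction over to nonlinear problems. The limiting behavior of square-root and Cholesky paths was studied by Lu and Monteiro (2004) and Trnovská (2010). To our knowledge, the radii of MZ have not been enlarged before, apart from diagonal weights in the Cholesky case.

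More is known for $\Phi_1$. Yoshise (2006) extended the theory to symmetric cones, and Mohammad-Nezhad, Sampourmahani and Terlaky (2026) analyzed the weighted paths by semialgebraic methods. Chi, Gowda and Tao (2019) proved existence results for affine weighted problems by topological degree, which is our tool for existence as well.

Section 2 states the assumptions and results. Section 3 proves the general theorem, and Section 4 treats the individual maps.

We write $A\bullet B=\operatorname{tr}(A^TB)$, $\|A\|_F^2=A\bullet A$ and $\operatorname{sym}A=(A+A^T)/2$. The set of real lower triangular matrices of order $n$ is $\mathcal L^n$. The set of real matrices of order $n$ with only real eigenvalues is $\mathcal R^n$. Note that $\operatorname{tr}G^2\ge0$ for $G\in\mathcal R^n$. A map is *proper with respect to* a set if every compact subset of that set has a compact preimage.

## 2. Assumptions and main results

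We first collect the topological facts that we need. The assumptions and examples come next, followed by the results.

### 2.1. Topological degree

Let $\mathbb E$ be a finite-dimensional real vector space. The Brouwer degree $\deg(G,\Omega,p)$ is defined when $\Omega\subset\mathbb E$ is bounded and open, $G:\operatorname{cl}\Omega\to\mathbb E$ is continuous, and $p\notin G(\partial\Omega)$. The following facts, and the invariance of domain theorem, can be found in Lloyd (1978, Chapters 2 and 3).

**Proposition 1.**

(a) *The degree is zero if $p\notin G(\Omega)$. It is unchanged when $\Omega$ is replaced by an open subset containing $G^{-1}(p)$.*

(b) *If $G$ is one-to-one and $p\in G(\Omega)$, the degree is $\pm1$.*

(c) *Let $O$ be a bounded, relatively open subset of $[0,1]\times\mathbb E$, with slices $O_t$. If $h:\operatorname{cl}O\to\mathbb E$ is continuous and all its zeros lie in $O$, then $\deg(h(t,\cdot),O_t,0)$ does not depend on $t$.*

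We also use a classical separation lemma (Whyburn 1958, Chapter I).

**Proposition 2.** *Let $Z_0,Z_1$ be disjoint closed subsets of a compact metric space $\Sigma$. If no connected component of $\Sigma$ meets both, then $\Sigma$ is the disjoint union of compact sets $\Sigma_0\supseteq Z_0$ and $\Sigma_1\supseteq Z_1$.*

### 2.2. Assumptions and examples of central-path maps

The assumption on $F$ is that of MZ.

**Assumption 1.** The map $F$ is continuous, and:

(a) $F(X,Y,z)=F(X',Y',z')$ implies $(X-X')\bullet(Y-Y')\ge0$;

(b) $F(X,Y,\cdot)$ is one-to-one for every $(X,Y)\in\mathcal P$;

(c) if the sequences $(X_k,Y_k)$ and $F(X_k,Y_k,z_k)$ are bounded, so is $z_k$.

**Definition 1.** A subset of $\mathcal S^n\times\mathcal S^n$ is *decreasing* if $(X-X')\bullet(Y-Y')<0$ for any two distinct elements $(X,Y)$ and $(X',Y')$.

**Assumption 2.** $\Phi$ is a central-path map, $\mathcal V\subseteq\mathcal S^n$ is open and connected, and $\mathcal V\subseteq\mathcal E\subseteq\operatorname{cl}\mathcal V$. Moreover:

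(a) $\mathcal U:=\Phi^{-1}(\mathcal V)$ is contained in $\mathcal P$;

(b) for every compact $\mathcal K\subseteq\mathcal E$, the set $\Phi^{-1}(\mathcal K)$ is closed in $\mathcal S^n\times\mathcal S^n$, and $X\bullet Y$ is bounded on it;

(c) for some $(X_0,Y_0)\in\mathcal U$, the matrix $\Phi(X_0,Y_0)$ is an interior point of
$$\mathcal W:=\{W\in\mathcal V:\Phi^{-1}(W)\text{ is decreasing}\}.$$

We call $\mathcal W$ the *uniqueness set*. Condition (a) implies that $\mathcal U$ is open.

Every pair $(\Phi,\mathcal V)$ satisfying Assumption 2 of MZ satisfies ours, with $\mathcal E=\operatorname{cl}\mathcal V$ and $\mathcal W=\mathcal V$. Indeed, their conditions (c) and (d) give our (a) and (b), their set $\mathcal U$ is nonempty, and their Lemma 5 says that $\Phi^{-1}(W)$ is decreasing for all $W\in\mathcal V$.

We number the following examples as in MZ:
$$\begin{aligned}
\Phi_2(X,Y)&=X^{1/2}YX^{1/2}, &\qquad \Phi_3(X,Y)&=\operatorname{sym}(X^{1/2}Y^{1/2}),\\
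\Phi_4(X,Y)&=L_X^TYL_X, & \Phi_5(X,Y)&=\operatorname{sym}(U_Y^TL_X),\\
\Phi_6(X,Y)&=N^{1/2}XYN^{-1/2}=(N^{1/2}XN^{1/2})^2.
\end{aligned}$$
Here $X=L_XL_X^T$ and $Y=U_YU_Y^T$, where $L_X$ is lower triangular, $U_Y$ is upper triangular, and both have positive diagonals. The Nesterov–Todd scaling matrix $N\succ0$ is defined by $NXN=Y$. The maps $\Phi_2,\Phi_3$ have domain $\mathcal S^n_+\times\mathcal S^n_+$. The maps $\Phi_4,\Phi_5,\Phi_6$ have domain $\mathcal C\cup\mathcal P$ and are set to zero on $\mathcal C$.

One more example comes, up to conventions, from the construction of Chua (2006). For $X,Y\succeq0$, choose an orthogonal $Q$ such that $Q^TXYQ$ is lower triangular with diagonal entries $d_1\ge\dots\ge d_n$, and put
$$\Phi_7(X,Y)=Q\operatorname{diag}(d_1,\dots,d_n)Q^T.$$
Lemma 4 shows that the choice of $Q$ does not matter.

For all these maps we take $\mathcal V=\mathcal S^n_{++}$ and denote the uniqueness set of $\Phi_j$ by $\mathcal W_j$. We put $\mathcal E_j=\mathcal S^n_+$ for $j=2,3,7$, and $\mathcal E_j=\mathcal S^n_{++}\cup\{0\}$ for $j=4,5,6$.

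### 2.3. The main results and their consequences

By the remark after Assumption 2, statements (a), (b) and (d) below contain Theorem 1 of MZ.

**Theorem 1.** *Let $F$ satisfy Assumption 1 and let $(\Phi,\mathcal V,\mathcal E)$ satisfy Assumption 2. Then:*

(a) *$H$ is proper with respect to $\mathcal E\times\mathcal F_{++}$.*

(b) *$H(\mathcal U\times\mathbb R^m)=\mathcal V\times\mathcal F_{++}$ and $H((\mathcal D\cap\operatorname{cl}\mathcal U)\times\mathbb R^m)\supseteq\mathcal E\times\mathcal F_{++}$.*

(c) *Let $\gamma:[0,1]\to\mathcal E\times\mathcal F_{++}$ be continuous, with $\gamma(t)\in\mathcal V\times\mathcal F_{++}$ for $t>0$. Then $\Sigma=\{(t,u):H(u)=\gamma(t)\}$ is compact, and one of its connected components meets both $t=0$ and $t=1$. If $\Phi$, $F$ and $\gamma$ are semialgebraic, this component is path connected.*

(d) *$H$ maps $\Phi^{-1}(\mathcal W)\times\mathbb R^m$ homeomorphically onto $\mathcal W\times\mathcal F_{++}$.*

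*The set $\mathcal W$ is maximal: for each $W\in\mathcal V\setminus\mathcal W$, there are an affine $F$ satisfying Assumption 1 and $b\in\mathcal F_{++}$ such that (2) has at least two solutions.*

To describe the sets $\mathcal W_j$, define the quadratic form
$$q_W(G)=\operatorname{tr}\big(WG(G+G^T)\big),\qquad G\in\mathbb R^{n\times n}.$$
Let $T_W$ be the unique lower triangular matrix with $\operatorname{sym}T_W=W$. Put $\kappa_2=\kappa_4=\kappa_6=9$ and $\kappa_3=\kappa_5=3$.

**Theorem 2.** *For $j=2,\dots,7$, the triple $(\Phi_j,\mathcal S^n_{++},\mathcal E_j)$ satisfies Assumption 2. Moreover:*

(a) *The uniqueness sets satisfy*
$$\begin{aligned}
\mathcal W_2=\mathcal W_6&=\{W\succ0:q_W\ge0\text{ on }\mathcal R^n\},\\
\mathcal W_4&=\{W\succ0:q_W\ge0\text{ on }\mathcal L^n\},\\
\mathcal W_3\subseteq\mathcal W_5&=\{W\succ0:T_W^TT_W\in\mathcal W_4\},\\
\mathcal W_7&=\mathcal S^n_{++}.
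\end{aligned}$$

(b) *For $j=2,\dots,6$, every $W\succ0$ with $\kappa(W)\le\kappa_j$ belongs to $\mathcal W_j$.*

(c) *For $j=2,\dots,6$, $n\ge3$ and every $c>\kappa_j$, some $W\succ0$ with $\kappa(W)=c$ lies outside $\mathcal W_j$.*

(d) *For $j=2,\dots,6$ and every $W\in\mathcal S^n_{++}\setminus\mathcal W_j$, some linear semidefinite program has two distinct strictly feasible primal-dual pairs $(X,Y)$ with $\Phi_j(X,Y)=W$.*

Thus $\mathcal W_2=\mathcal W_6$ and $\mathcal W_4$ are convex. Membership in $\mathcal W_4$ or $\mathcal W_5$ is decided by testing one matrix of order $n(n+1)/2$ for positive semidefiniteness.

Each $\mathcal W_j$ is a cone, because replacing $Y$ by $tY$ multiplies $\Phi_j$ by $t$ or $\sqrt t$. Each $\Phi_j$ is semialgebraic. Taking $\gamma(t)=(tW,0)$ in Theorem 1 therefore gives the following.

**Corollary 1.** *Let $F$ satisfy Assumption 1, with $0\in\mathcal F_{++}$. Let $j\in\{2,\dots,7\}$ and $W\succ0$. Then*
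$$\Phi_j(X,Y)=tW,\qquad F(X,Y,z)=0$$
*is solvable for every $t\ge0$. A compact connected set of solutions $(t,X,Y,z)$ joins $t=1$ to a solution of (1) at $t=0$. If $F$ is semialgebraic, a continuous curve of solutions does so. If $W\in\mathcal W_j$, the solution is unique and continuous in $t$ for $t>0$; it stays bounded as $t\downarrow0$, and its accumulation points solve (1).*

For $W\notin\mathcal W_j$ we do not claim that $t$ is monotone along the curve. Since $\Phi_7^{-1}(\mathcal S^n_{++})=\mathcal P$, we also obtain a nonlinear version of Chua's result.

**Corollary 2.** *If $F$ satisfies Assumption 1, then $(\Phi_7,F)$ maps $\mathcal P\times\mathbb R^m$ homeomorphically onto $\mathcal S^n_{++}\times\mathcal F_{++}$.*

These results apply in particular to the optimality conditions of the convex nonlinear semidefinite programs in Theorem 2 of MZ, for which Assumption 1 is verified there.

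## 3. Proof of the general theorem

Assumptions 1 and 2 are in force throughout this section. The first two lemmas correspond to Lemmas 1(a) and 2 of MZ, and the estimate in the second is theirs.

**Lemma 1.** *The restriction of $F$ to $\mathcal P\times\mathbb R^m$ is an open map. The set $\mathcal F_{++}$ is open and connected.*

**Proof.** Consider the map $(X,Y,z)\mapsto(X+Y,F(X,Y,z))$ on $\mathcal P\times\mathbb R^m$. If two points have the same image, their difference satisfies $\Delta Y=-\Delta X$ and $\Delta X\bullet\Delta Y\ge0$. Hence $\Delta X=\Delta Y=0$, and $\Delta z=0$ by Assumption 1(b). The map is thus open, by invariance of domain. Composing with a projection shows that $F$ is open. Finally, $\mathcal F_{++}$ is a continuous image of a convex set. ∎

**Lemma 2.** *$H$ is proper with respect to $\mathcal E\times\mathcal F_{++}$.*

**Proof.** Let $\mathcal K\subseteq\mathcal E\times\mathcal F_{++}$ be compact, with projection $\mathcal K_1\subseteq\mathcal E$, and let $u_k=(X_k,Y_k,z_k)\in H^{-1}(\mathcal K)$. Along a subsequence, $F(u_k)\to F(\bar X,\bar Y,\bar z)$ for some $(\bar X,\bar Y,\bar z)\in\mathcal P\times\mathbb R^m$. Choose $\eta>0$ with $\eta I\prec\bar X,\bar Y\prec\eta^{-1}I$.

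By Lemma 1, for large $k$ we have $F(u_k)=F(X_k',Y_k',z_k')$ with $\eta I\prec X_k',Y_k'\prec\eta^{-1}I$. Assumption 1(a) gives
$$\eta(\operatorname{tr}X_k+\operatorname{tr}Y_k)\le X_k\bullet Y_k'+X_k'\bullet Y_k\le X_k\bullet Y_k+n\eta^{-2}.$$
The right side is bounded by Assumption 2(b). So $(X_k,Y_k)$ is bounded, and so is $z_k$, by Assumption 1(c). A further subsequence converges to a point of the closed set $\Phi^{-1}(\mathcal K_1)\times\mathbb R^m$. By continuity, this point lies in $H^{-1}(\mathcal K)$. ∎

**Lemma 3.** *$H$ is one-to-one on $\Phi^{-1}(\mathcal W)\times\mathbb R^m$.*

**Proof.** For two points with the same image, $\Delta X\bullet\Delta Y\ge0$ by Assumption 1(a). Their $(X,Y)$-parts lie in one decreasing set, so they coincide. Assumption 1(b) then gives $\Delta z=0$. ∎

**Proof of Theorem 1.** Statement (a) is Lemma 2.

(b) Put $\mathcal M=\mathcal U\times\mathbb R^m$ and $\mathcal N=\mathcal V\times\mathcal F_{++}$. Both are open in $\mathbb E=\mathcal S^n\times\mathcal S^n\times\mathbb R^m$. The set $\mathcal N$ is path connected, and $H^{-1}(\mathcal N)=\mathcal M$.

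For $p\in\mathcal N$, the set $H^{-1}(p)$ is compact. Define $d(p)=\deg(H,\Omega,p)$, where $\Omega$ is any bounded open set with $H^{-1}(p)\subseteq\Omega$ and $\operatorname{cl}\Omega\subset\mathcal M$. By Proposition 1(a), the choice of $\Omega$ is immaterial. The preimage of a path in $\mathcal N$ is compact, so a single $\Omega$ serves along the whole path. By Proposition 1(c), $d$ is constant on $\mathcal N$.

Let $\mathcal V_0\subseteq\mathcal W$ be an open neighborhood of $\Phi(X_0,Y_0)$, and let $p_0=H(X_0,Y_0,0)$. The open set $\Phi^{-1}(\mathcal V_0)\times\mathbb R^m$ contains $H^{-1}(p_0)$, and $H$ is one-to-one on it by Lemma 3. Hence $d(p_0)=\pm1$. So $d$ never vanishes, and $H(\mathcal M)=\mathcal N$.

Now let $(W,b)\in\mathcal E\times\mathcal F_{++}$. Choose $W_k\in\mathcal V$ with $W_k\to W$, and $u_k\in\mathcal M$ with $H(u_k)=(W_k,b)$. By (a), a subsequence converges to a point $u\in\mathcal D\times\mathbb R^m$, and $H(u)=(W,b)$. This proves the stated inclusion.

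(c) We use the continuation argument of Leray and Schauder (1934). The set $\Sigma$ is compact by (a). Suppose that no component meets both end slices. By Proposition 2, $\Sigma$ is the disjoint union of compact sets $\Sigma_0$ and $\Sigma_1$, containing the slices $t=0$ and $t=1$ respectively. In particular, $\Sigma_1\subset(0,1]\times\mathcal M$.

Choose a bounded, relatively open neighborhood $O$ of $\Sigma_1$ in $[0,1]\times\mathbb E$ whose closure lies in $(0,1]\times\mathcal M$ and misses $\Sigma_0$. Apply Proposition 1(c) to $h(t,u)=H(u)-\gamma(t)$. The degree at $t=1$ is $d(\gamma(1))=\pm1$. The degree at $t=0$ is zero, since $O_0$ is empty. This is a contradiction.

For semialgebraic data, $\Sigma$ is semialgebraic, so its connected components are path connected (Bochnak, Coste and Roy 1998, §§2.4–2.5).

(d) By (b) and Lemma 3, the restriction is a continuous bijection. Let $p_k\to p$ in $\mathcal W\times\mathcal F_{++}$. By (a), the preimages of the $p_k$ stay in a compact subset of the domain of $H$. Each of their accumulation points is the unique preimage of $p$. So the inverse is continuous.

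For maximality we use an affine interpolation, as in Monteiro and Pang (1998, Lemma 5). Let $W\in\mathcal V\setminus\mathcal W$. Two distinct points of $\Phi^{-1}(W)$ have a difference with $\Delta X\bullet\Delta Y\ge0$. Put $S=\Delta X+\Delta Y$ and $T=\Delta X-\Delta Y$. Then $\|T\|_F\le\|S\|_F$ and $S\ne0$. Define
$$F(X,Y,z)=\Big(X-Y-\frac{S\bullet(X+Y)}{\|S\|_F^2}\,T,\ z\Big).$$
Any $(X,Y,z)$ in the kernel of this linear map satisfies $\|X-Y\|_F\le\|X+Y\|_F$, that is, $X\bullet Y\ge0$. So $F$ satisfies Assumption 1. It takes the same value at the two given points, with $z=0$. ∎

## 4. Verification of Assumption 2 and the uniqueness sets of the central-path maps

This section proves Theorem 2. We start with the elementary properties of the maps.

**Lemma 4.** *For $j=2,\dots,7$, $\Phi_j$ is a central-path map, and $(\Phi_j,\mathcal S^n_{++},\mathcal E_j)$ satisfies Assumptions 2(a) and 2(b).*

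**Proof.** In the definition of $\Phi_7$, let $\Pi_k$ be the orthogonal projector onto the span of the last $n-k$ columns of $Q$. Then
$$\Phi_7=d_1I-\sum_{k<n}(d_k-d_{k+1})\Pi_k.$$
When $d_k>d_{k+1}$, that span is the sum of the generalized eigenspaces of $XY$ for $d_{k+1},\dots,d_n$. So $\Phi_7$ does not depend on $Q$. It is continuous, because the orthogonal group is compact and a limit of ordered triangular forms is again such a form.

For $j=2,4,6,7$, the symmetric matrix $\Phi_j$ has the same eigenvalues as $XY$. Hence
$$\Phi_j\succeq0,\qquad\operatorname{tr}\Phi_j=X\bullet Y,\qquad\det\Phi_j=\det(XY).\tag{3}$$
For $j=3,5$ we have $\Phi_j=\operatorname{sym}E$, with $E\in\mathcal R^n$ and $\|E\|_F^2=X\bullet Y$. Since $2\|\operatorname{sym}E\|_F^2=\|E\|_F^2+\operatorname{tr}E^2$,
$$\|\Phi_j\|_F^2\le X\bullet Y\le2\|\Phi_j\|_F^2.\tag{4}$$
Relations (3) and (4) give $\Phi_j^{-1}(0)=\mathcal C$, continuity at the points of $\mathcal C$, and the bound in Assumption 2(b). Continuity of $\Phi_2,\dots,\Phi_6$ elsewhere is clear.

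Assumption 2(a) follows from (3) for $j=2,7$, and from the choice of domain for $j=4,5,6$. For $j=3$, a null vector $v$ of $X$ or $Y$ satisfies $v^T\Phi_3v=0$, which gives the claim.

It remains to prove that $\Phi_j^{-1}(\mathcal K)$ is closed. For $j=2,3,7$ the domain is closed, so this is immediate. For $j=4,5,6$, since $\mathcal C$ is closed, it suffices to consider $(X_k,Y_k)\in\mathcal P$ with $(X_k,Y_k)\to(X,Y)$ and $\Phi_j(X_k,Y_k)\to W\in\mathcal K$.

If $W=0$, then $X\bullet Y=0$ by (3) or (4), so $(X,Y)\in\mathcal C$. If $W\succ0$, then $\det(XY)$ equals $\det W$ for $j=4,6$, and $\prod_iW_{ii}^2$ for $j=5$. So $(X,Y)\in\mathcal P$. In both cases $\Phi_j(X,Y)=W$. ∎

Fix $W\succ0$. For $j=2,\dots,6$, the level set $\Phi_j^{-1}(W)$ is the graph of a map $Y_W:\mathcal S^n_{++}\to\mathcal S^n_{++}$:

- For $j=2$, $Y_W(X)=X^{-1/2}WX^{-1/2}$.
- For $j=3$, $Y_W(X)=B^2$, where $B$ is the unique solution of $X^{1/2}B+BX^{1/2}=2W$. It is positive definite by Lyapunov's theorem.
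- For $j=4$, $Y_W(X)=L_X^{-T}WL_X^{-1}$.
- For $j=5$, the equation $\Phi_5=W$ means $U_Y^TL_X=T_W$, so $Y_W(X)=L_X^{-T}T_W^TT_WL_X^{-1}$.
- For $j=6$, $Y_W(X)=RW^{1/2}R$, where $R=X^{-1/2}(X^{1/2}W^{1/2}X^{1/2})^{1/2}X^{-1/2}$ is the unique positive definite solution of $RXR=W^{1/2}$.

In each case $Y_W$ is real analytic and $Y_W(2X)=Y_W(X)/2$. Analyticity allows us to test the strict inequality of Definition 1 by a weak one.

**Lemma 5.** *For $j\in\{2,\dots,6\}$ and $W\succ0$, the following are equivalent:*

(i) *$W\in\mathcal W_j$;*

(ii) *$(X-X')\bullet(Y_W(X)-Y_W(X'))\le0$ for all $X,X'\succ0$;*

(iii) *$\Delta\bullet Y_W'(X)[\Delta]\le0$ for all $X\succ0$ and $\Delta\in\mathcal S^n$.*

**Proof.** The implications (i)⇒(ii)⇒(iii) are immediate. Assume (iii). Let $X_0\ne X_1$ be positive definite, and put $\Delta=X_1-X_0$ and $X_s=X_0+s\Delta$. On the open interval $\mathcal I=\{s:X_s\succ0\}$, the function $g(s)=\Delta\bullet Y_W(X_s)$ is analytic and nonincreasing. We must show that $g(1)<g(0)$.

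Otherwise $g$ is constant on $[0,1]$, hence on $\mathcal I$. Since $\Delta\ne0$, the interval has a finite endpoint $\bar s$, and $X_{\bar s}$ is singular. By Lemma 4,
$$X_0\bullet Y_W(X_s)=X_s\bullet Y_W(X_s)-sg(s)$$
stays bounded as $s\to\bar s$. So $Y_W(X_s)$ has an accumulation point $\bar Y$. The level set is closed, so it contains $(X_{\bar s},\bar Y)$. This contradicts $\Phi_j^{-1}(W)\subset\mathcal P$. ∎

Both constants in Theorem 2 use the following scalar inequality.

**Lemma 6.** *If $\alpha,\beta\in[1,9]$, then $|\alpha+\beta-4|\le2\sqrt{\alpha\beta}$.*

**Proof.** The claim is equivalent to $(\sqrt\alpha-\sqrt\beta)^2\le4\le(\sqrt\alpha+\sqrt\beta)^2$. ∎

In the next proof, the derivative formula for $\Phi_6$ and the idea of exploiting $\operatorname{tr}G^2\ge0$ come from Proposition 6 of MZ.

**Proposition 3.** *The sets $\mathcal W_2,\mathcal W_4,\mathcal W_5,\mathcal W_6$ are given by the formulas in Theorem 2(a). If $W\succ0$ and $\kappa(W)\le9$, then $q_W\ge0$ on $\mathcal R^n$.*

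**Proof.** For $j=2,4$, the level set consists of the pairs $(LL^T,L^{-T}WL^{-1})$. Here $L$ ranges over $\mathcal S^n_{++}$ if $j=2$, and over the lower triangular matrices with positive diagonal if $j=4$. In both cases $L\mapsto LL^T$ is a diffeomorphism onto $\mathcal S^n_{++}$. A variation $\Delta L=LG$ gives the tangent vector
$$\Delta X=L(G+G^T)L^T,\qquad\Delta Y=-L^{-T}(G^TW+WG)L^{-1}.$$
Thus $\Delta X\bullet\Delta Y=-2q_W(G)$.

For $j=4$, $G$ ranges over $\mathcal L^n$. For $j=2$, $G$ ranges over all products of a positive definite and a symmetric matrix. These products lie in $\mathcal R^n$. They include every matrix that is diagonalizable over $\mathbb R$, because $P\Lambda P^{-1}=(PP^T)(P^{-T}\Lambda P^{-1})$. Hence they are dense in $\mathcal R^n$, as one sees by perturbing the diagonal of a Schur form. Lemma 5 now gives the formulas for $\mathcal W_2$ and $\mathcal W_4$. The formula for $\mathcal W_5$ follows from $\Phi_5^{-1}(W)=\Phi_4^{-1}(T_W^TT_W)$.

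For $j=6$, put $V=W^{1/2}$. The level set is parametrized diffeomorphically by $(R^{-1}VR^{-1},RVR)$ with $R\succ0$. A variation $\Delta R=RG=G^TR$ gives
$$\Delta X=-R^{-1}(G^TV+VG)R^{-1},\qquad\Delta Y=R(GV+VG^T)R.$$
Therefore
$$\Delta X\bullet\Delta Y=-2\operatorname{tr}(V^2G^2)-2\operatorname{tr}(VGVG^T)=-2q_W(V^{-1/2}GV^{1/2}).$$
Again $G$ ranges over a dense subset of $\mathcal R^n$, and $\mathcal R^n$ is invariant under similarity. Hence $\mathcal W_6=\mathcal W_2$.

Finally, let $\kappa(W)\le9$. After scaling and an orthogonal change of basis, $W=\operatorname{diag}(w_1,\dots,w_n)$ with $w_i\in[1,9]$. Then
$$q_W(G)-2\operatorname{tr}G^2=2\sum_i(w_i-1)G_{ii}^2+\sum_{i<k}\big[w_iG_{ik}^2+(w_i+w_k-4)G_{ik}G_{ki}+w_kG_{ki}^2\big].$$
Each bracket is nonnegative by Lemma 6. So $q_W(G)\ge2\operatorname{tr}G^2\ge0$ for $G\in\mathcal R^n$. ∎

The map $\Phi_3$ needs a different argument. We split its quadratic form into two parts and estimate them in two different bases.

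**Proposition 4.** *If $W\succ0$ and $\kappa(W)\le3$, then $W\in\mathcal W_3$.*

**Proof.** We may assume $I\preceq W\preceq3I$. A point of the level set has the form $(A^2,B^2)$, with $A,B\succ0$ and $AB+BA=2W$. Write a tangent variation as $\Delta A=U$, $\Delta B=-V$. Then $U,V\in\mathcal S^n$ and
$$UB+BU=AV+VA.\tag{5}$$
By Lemma 5, it suffices to show that
$$\rho:=-\Delta X\bullet\Delta Y=(AU+UA)\bullet(BV+VB)=2\operatorname{tr}(UBVA)+2\operatorname{tr}(UABV)$$
is nonnegative.

Put
$$J=UB-AV,\qquad K=UB-VA,\qquad S=\operatorname{sym}(UV).$$
By (5), both $J$ and $K$ are skew-symmetric. Expansion gives
$$\begin{aligned}
\operatorname{tr}J^2-\operatorname{tr}K^2&=2\operatorname{tr}(UBVA)-2\operatorname{tr}(UBAV),\\
4W\bullet S=4\operatorname{tr}(UWV)&=2\operatorname{tr}(UABV)+2\operatorname{tr}(UBAV).
\end{aligned}$$
Adding these identities and using $\operatorname{tr}K^2=-\|K\|_F^2$, we obtain
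$$\rho=\big[\|K\|_F^2+4(W-I)\bullet S\big]+\big[\operatorname{tr}J^2+4\operatorname{tr}(UV)\big].\tag{6}$$
We show that each bracket is nonnegative.

*The first bracket.* Let $M=B^{-1}V$. Then $KM=UV-M^TBAM$, so $S=\operatorname{sym}(KM)+M^TWM$. Consequently
$$KW^{-1}K^T+4S=(K^T+2WM)^TW^{-1}(K^T+2WM)\succeq0.$$
Take the inner product with $W-I\succeq0$. In an orthonormal eigenbasis of $W$, with eigenvalues $w_i\in[1,3]$, the first bracket is then at least
$$\begin{aligned}
\|K\|_F^2-(W-I)\bullet(KW^{-1}K^T)&=\sum_{i<k}\Big(2-\frac{w_i-1}{w_k}-\frac{w_k-1}{w_i}\Big)K_{ik}^2\\
&=\sum_{i<k}\frac{w_i+w_k-(w_i-w_k)^2}{w_iw_k}\,K_{ik}^2.
\end{aligned}$$
With $\delta=|w_i-w_k|\le2$ we have $w_i+w_k\ge2+\delta\ge\delta^2$. So every term is nonnegative.

*The second bracket.* Choose a nonsingular $P$ with $A=PP^T$ and $P^TBP=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. Then $AB=P\Lambda P^{-1}$. If $x$ is a real unit eigenvector of $AB$ for $\lambda_i$, then
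$$\lambda_i=x^TABx=x^TWx\in[1,3].$$
Write $U=P\hat UP^T$ and $V=P^{-T}\hat VP^{-1}$, with $\hat U,\hat V$ symmetric. Then $J=P(\hat U\Lambda-\hat V)P^{-1}$ and $\operatorname{tr}(UV)=\hat U\bullet\hat V$. So the second bracket equals
$$\sum_{i,k}\big[\lambda_i\lambda_k\hat U_{ik}^2+(4-\lambda_i-\lambda_k)\hat U_{ik}\hat V_{ik}+\hat V_{ik}^2\big].$$
Every term is nonnegative by Lemma 6. Hence $\rho\ge0$ by (6). ∎

Next we show that the level sets of $\Phi_5$ are limits of rescaled level sets of $\Phi_3$. This transfers Proposition 4 to $\Phi_5$, and transfers counterexamples in the other direction.

**Proposition 5.** $\mathcal W_3\subseteq\mathcal W_5$.

**Proof.** For $\varepsilon>0$ let $D=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)$. For $L,M\in\mathcal L^n$, let $A_\varepsilon(L)$ and $B_\varepsilon(M)$ be the symmetric matrices whose $(i,k)$ entries, for $i\ge k$, are $\varepsilon^iL_{ik}$ and $\varepsilon^{-k}M_{ik}$.

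The matrices $D^{-1}A_\varepsilon(L)$ and $B_\varepsilon(M)D$ agree with $L$ and $M$ on and below the diagonal. Their entries for $i<k$ are $\varepsilon^{k-i}L_{ki}$ and $\varepsilon^{k-i}M_{ki}$. Thus, as $\varepsilon\downarrow0$,
$$D^{-1}A_\varepsilon(L)\to L,\qquad B_\varepsilon(M)D\to M,\tag{7}$$
uniformly for bounded $L$ and $M$.

Let $W\in\mathcal W_3$ and $(X,Y)\in\Phi_5^{-1}(W)$. Put $A_\varepsilon=A_\varepsilon(L_X)$. This matrix is positive definite for small $\varepsilon$, because $D^{-1/2}A_\varepsilon D^{-1/2}$ tends to the diagonal part of $L_X$.

By (7), the linear maps $M\mapsto\operatorname{sym}(B_\varepsilon(M)A_\varepsilon)$ converge to $M\mapsto\operatorname{sym}(ML_X)$. The limit is an isomorphism from $\mathcal L^n$ onto $\mathcal S^n$ that sends $U_Y^T$ to $W$. For small $\varepsilon$ there are therefore $M_\varepsilon\to U_Y^T$ such that $B_\varepsilon=B_\varepsilon(M_\varepsilon)$ satisfies $\operatorname{sym}(B_\varepsilon A_\varepsilon)=W$. By Lyapunov's theorem, $B_\varepsilon\succ0$. Hence $(A_\varepsilon^2,B_\varepsilon^2)\in\Phi_3^{-1}(W)$, and (7) gives
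$$(D^{-1}A_\varepsilon^2D^{-1},\ DB_\varepsilon^2D)\to(L_XL_X^T,\ U_YU_Y^T)=(X,Y).$$

Apply this construction to two points of $\Phi_5^{-1}(W)$, with the same $D$. The scaling by $D$ preserves $\Delta X\bullet\Delta Y$, and $\Phi_3^{-1}(W)$ is decreasing. In the limit we get condition (ii) of Lemma 5 for $\Phi_5$. So $W\in\mathcal W_5$. ∎

**Proof of Theorem 2.** (a) By Propositions 3 and 5, only $\mathcal W_7$ remains. Following Chua, we reduce to diagonal weights for $\Phi_4$. Write $W=QDQ^T\succ0$, with $Q$ orthogonal and $D=\operatorname{diag}(d_1,\dots,d_n)$ nonincreasing. Let $\Phi_7(X,Y)=W$, and let $Q_1$ be an orthogonal matrix as in the definition of $\Phi_7(X,Y)$.

Partition all matrices according to the distinct values among the $d_i$. Since $X,Y\succ0$, the product $XY$ is diagonalizable. So the diagonal blocks of $Q_1^TXYQ_1$ are multiples of the identity. Moreover, $Q_1^TQ$ commutes with $D$ and is therefore block diagonal. It follows that $Q^TXYQ$ is also lower triangular with diagonal $D$.

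Let $L$ be the lower Cholesky factor of $Q^TXQ$. The matrix
$$L^T(Q^TYQ)L=L^{-1}(Q^TXYQ)L$$
is symmetric and lower triangular with diagonal $D$, so it equals $D$. Thus conjugation by the fixed matrix $Q$ maps $\Phi_7^{-1}(W)$ into $\Phi_4^{-1}(D)$. The latter set is decreasing, because for $G\in\mathcal L^n$
$$q_D(G)=\sum_{i\ge k}d_iG_{ik}^2+\sum_id_iG_{ii}^2\ge0.$$
Hence $W\in\mathcal W_7$.

(b) This follows from Propositions 3, 4 and 5, since $\mathcal L^n\subseteq\mathcal R^n$. By (a) and (b), $\Phi_j(I,I)=I$ is an interior point of $\mathcal W_j$ for $j=2,\dots,7$. Together with Lemma 4, this verifies Assumption 2.

(c) Let $e_1,\dots,e_n$ be the standard basis. For $G=\alpha e_2e_1^T+\beta e_3e_2^T\in\mathcal L^n$ and $Z\succ0$,
$$q_Z(G)=Z_{22}\alpha^2+Z_{13}\alpha\beta+Z_{33}\beta^2.$$
So every $Z\in\mathcal W_4$ satisfies
$$Z_{13}^2\le4Z_{22}Z_{33}.\tag{8}$$
Put $\delta=c-1$ and $W=I+\delta uu^T$ for a unit vector $u$, so that $\kappa(W)=c$.

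For $j=2,4,6$, take $u=(\sqrt3\,e_1+e_3)/2$. For $Z=W$, inequality (8) reads $3\delta^2/16\le4+\delta$, or $(\delta-8)(3\delta+8)\le0$. This fails for $c>9$. Hence $W\notin\mathcal W_4$, and $\mathcal W_4$ contains $\mathcal W_2=\mathcal W_6$.

For $j=3,5$, take $u=(e_1+e_3)/\sqrt2$. The matrix $Z=T_W^TT_W$ has
$$Z_{13}=\delta(1+\delta/2),\qquad Z_{22}=1,\qquad Z_{33}=(1+\delta/2)^2.$$
Now (8) reads $\delta^2\le4$, which fails for $c>3$. Hence $W\notin\mathcal W_5$, and $\mathcal W_5$ contains $\mathcal W_3$.

(d) Let $W\notin\mathcal W_j$. Then $n\ge2$, by (b). There are distinct $X_0,X_1\succ0$ such that, with $Y_0=Y_W(X_0)$, the function
$$\psi(X)=(X-X_0)\bullet(Y_W(X)-Y_0)$$
satisfies $\psi(X_1)\ge0$. On the other hand, $\psi(2X_0)=-X_0\bullet Y_0/2<0$. The set $\mathcal S^n_{++}\setminus\{X_0\}$ is connected, so $\psi$ vanishes at some point $X_2$ of it.

Let $A_1,\dots,A_m$ be a basis of the orthogonal complement of $X_2-X_0$ in $\mathcal S^n$, and consider the program
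$$\min\{Y_0\bullet X:\ A_i\bullet X=A_i\bullet X_0\ (i=1,\dots,m),\ X\succeq0\}.$$
Both $X_0$ and $X_2$ are strictly feasible. Since $\psi(X_2)=0$, the matrix $Y_W(X_2)-Y_0$ lies in the span of the $A_i$. So both $Y_0$ and $Y_W(X_2)$ are strictly feasible dual slacks. The distinct pairs $(X_0,Y_0)$ and $(X_2,Y_W(X_2))$ both satisfy $\Phi_j=W$. ∎
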